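# POLICY SWITCHES AND POLICY ITERATION FOR MONOTONE MAPPINGS ON FINITE SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a nearly optimal policy must change its control function in Bertsekas' maximization problem for monotone mappings. Let the state and control spaces be finite, and let the mapping be continuous along increasing sequences and semialgebraic (or definable in an o-minimal structure). We prove that the number of changes can be bounded independently of the required accuracy. For piecewise polynomial mappings with finite optimal value we give an explicit bound which does not depend on the coefficients. It is exponential in the number of states, and exponential growth cannot be avoided. For infinitely differentiable mappings there may be no bound at all.

The main step is to show that policy iteration from below, with strict improvements, terminates for every monotone definable mapping on finite state and control spaces. This step needs no continuity, and none of the contraction, nonexpansiveness or concavity assumptions of earlier termination theorems.

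## 1. Introduction

In [1] Bertsekas attaches a minimization problem and a maximization problem to a monotone mapping $H(x,u,f)$, where $x$ is a state, $u$ a control and $f$ a function on the state space. His Lipschitz condition P2 allows any constant $\alpha>0$, so a stage may amplify differences in the value of the future. When the control space is finite, his conditions yield an optimal stationary policy for the minimization problem whatever the value of $\alpha$ ([1], Proposition 10). The maximization problem behaves differently.

**Example:** A device can be bought ready made, and then works with probability $3/5$. It can also be assembled from three independent subdevices, and then works if two of them do, as in von Neumann's majority construction [13]. The same choice arises for the subdevices. There is one state, and with $t=\min\{f(0),1\}$ the mapping is

(1) $\quad H(0,1,f)=3/5,\qquad H(0,2,f)=3t^2-2t^3 .$

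Here $\alpha=3/2$. Starting from the zero function, the two stationary policies have values $3/5$ and $0$. The optimal value is $1$. It is approached by using control 2 for many stages and control 1 thereafter.

In this example greater accuracy calls for a longer run of one control, but not for more changes of control. The purpose of this paper is to find out how general this is. For finite state and control spaces and mappings continuous along increasing sequences, we obtain the following answers.

- If $H$ is semialgebraic, or more generally definable, one finite list of control functions serves for every accuracy. Each of them is used for a single long run (Propositions 1 and 2).
- If $H$ is piecewise affine with at most $m$ pieces at each of $n$ states, and the optimal value is finite, then $(m+1)^n$ runs suffice. For $m\ge3$ and odd $n\ge3$, as many as $m^{(n-1)/2}$ may be needed, even with two controls and $\alpha$ arbitrarily close to 1 (Propositions 3 and 4).
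- Without definability, the number of runs can be bounded exactly when the optimal value function is stable from below under some control function. This can fail for smooth $H$. It holds after adding almost any positive constant to $H$ for which the optimal value remains finite (Propositions 5 and 6).

The list is produced by policy iteration. The classical proof that this method terminates rests on the fact that no control function is visited twice. Here a control function may be visited exponentially often, and its mapping may have a continuum of fixed points. We show instead that every iterate lies in a set which is countable by monotonicity alone. If $H$ is definable then so is this set, and it is therefore finite.

## 2. Some Classes of Monotone Mappings

Let $X$ be a set of $n<\infty$ states and let $U$ be a nonempty set of controls. **The set $U$ is finite unless the contrary is stated.** Let $F$ be the set of functions $f:X\to[0,\infty]$. Inequalities, limits, maxima and minima of functions are pointwise. We are given $H:X\times U\times F\to[0,\infty]$ with

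(2) $\quad f\le f'\ \Rightarrow\ H(x,u,f)\le H(x,u,f').$

For a control function $\mu:X\to U$ put, as in [1],

(3) $\quad T_\mu(f)(x)=H[x,\mu(x),f],\qquad \tilde T(f)(x)=\sup_u H(x,u,f).$

The initial function is $f_0=0$. Any real valued initial function satisfying condition (29) of [1] reduces to this one by a translation. The two continuity properties of [1] are as follows. They are assumed only where indicated.

**P1.** If $g_k\uparrow g$, then $H(x,u,g_k)\to H(x,u,g)$ for all $x,u$.

**P2.** For some $\alpha>0$, $H(x,u,f+r)\le H(x,u,f)+\alpha r$ for all $x,u,f$ and all constants $r>0$.

We consider three classes of mappings.

**Definable Mappings.** Identify $[0,\infty]$ with $[0,1]$ by $t\mapsto t/(1+t)$. We call $H$ *definable* if the graphs of the functions $H(x,u,\cdot)$ are definable in a common o-minimal expansion of the real field [9]. Semialgebraic mappings are definable. So are mappings whose description also uses exponentials, logarithms, real powers and analytic functions restricted to compact boxes [10]. A family $\{H_\theta\}$ with a finite dimensional parameter is definable if the graphs are jointly definable in $(\theta,f)$. We use three standard facts [9].

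(a) A set described by a first order formula in terms of definable sets is definable.

(b) A definable subset of the line is a finite union of points and intervals. Hence a countable definable subset of $R^n$ is finite.

(c) If all members of a definable family of sets are finite, their cardinalities are bounded.

**Piecewise Polynomial Mappings.** Here for each $x$ there is a finite set $\mathcal P_x$ of polynomials in $n$ variables such that, for every $u$ and every finite valued $f$, we have $H(x,u,f)=P(f)$ for some $P\in\mathcal P_x$. We write

(4) $\quad D_x=\sum_{P\in\mathcal P_x}\max\{1,\deg P\}.$

**Subhomogeneous Mappings.** These satisfy

(5) $\quad H(x,u,\lambda f)\ge\lambda H(x,u,f)\qquad\forall\,\lambda\in(0,1].$

The deterministic, stochastic and minimax mappings (25)–(27) of [1] are of this kind, even with discount factors greater than 1, because their returns per stage are nonnegative. The mapping (1) is not.

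Finally, we write $p\prec f$ if for each $x$ either $p(x)<f(x)$ or $p(x)=0$. This is the "way below" relation of lattice theory. Since $X$ is finite,

(6) $\quad p\prec f,\ \ g_k\to f\ \Rightarrow\ g_k\ge p$ for all large $k$.

## 3. The Maximization Problem and Policy Iteration

For a policy $\pi=\{\mu_0,\mu_1,\dots\}$ let

(7) $\quad f_\pi=\lim_{k\to\infty}(T_{\mu_0}\cdots T_{\mu_k})(0),\qquad \tilde f^*=\sup_\pi f_\pi .$

The limit is an increasing one. A *phase* of $\pi$ is a maximal run of consecutive stages with the same control function. We say that *$K$ phases suffice* if for every $p\prec\tilde f^*$ there is a policy with at most $K$ phases and $f_\pi\ge p$. When $\tilde f^*$ is finite, this means that for each $\varepsilon>0$ some such policy is $\varepsilon$-optimal at all states.

Call $g$ *$\mu$-excessive* if $T_\mu(g)\le g$. The constant $\infty$ is $\mu$-excessive, and so is any infimum of $\mu$-excessive functions. Hence each $p\in F$ has a least $\mu$-excessive majorant, which we denote by $R_\mu(p)$. Under P1,

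(8) $\quad q\le T_\mu(q)\ \Rightarrow\ T_\mu^N(q)\uparrow R_\mu(q).$

Indeed the limit is a fixed point, and it lies below every $\mu$-excessive majorant of $q$.

By Tarski's theorem [11], a monotone mapping $\Phi:F\to F$ has a least fixed point, which is also the least $g$ with $\Phi(g)\le g$. Let $\bar f$ be the least fixed point of $\tilde T$. Under P1 we have (compare [1], [2])

(9) $\quad \tilde f^*=\lim_{k\to\infty}\tilde T^k(0)=\bar f .$

The first equality holds because the supremum in (3) is attained, and the second by the argument for (8).

We study the following algorithm.

**Policy Iteration.** Choose any $\mu^1$ and put $g_1=R_{\mu^1}(0)$. Given $\mu^k$ and $g_k$, stop if $\tilde T(g_k)\le g_k$. Otherwise choose any $\mu^{k+1}\ne\mu^k$ such that

(10) $\quad \mu^{k+1}(x)\ne\mu^k(x)\ \Rightarrow\ H[x,\mu^{k+1}(x),g_k]>g_k(x),$

and put

(11) $\quad g_{k+1}=R_{\mu^{k+1}}(g_k).$

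Such a choice exists because $g_k$ is $\mu^k$-excessive. We have $g_{k+1}\ge g_k$, with strict inequality wherever the control was changed, so the iterates are distinct. Since $\bar f$ is $\mu$-excessive for every $\mu$, all iterates satisfy $g_k\le\bar f$. If the algorithm stops, its last iterate is therefore $\bar f$.

This is the max-strategy improvement scheme of Gawlitza and Seidl [6], developed for the static analysis of programs. They prove termination under an order-concavity assumption, with each control function considered at most $n$ times. The recent paper of Monniaux and Seidl [7] also obtains termination from a concavity condition, and applies it to polynomial systems over the integers and bounded affine systems over the rationals. In these works concavity also helps in carrying out the evaluation step. We count iterations and do not address the cost of (11).

The idea of carrying an invariant through strict improvements comes from [6]. The invariant used below is different and involves only the order.

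Under contraction assumptions the question of phases does not arise, since stationary policies suffice [4]. The same holds for finite positive Markov decision problems [3] and for bounded nonexpansive mappings on finite spaces ([5], Proposition 3.15). The paper [5] also treats policy iteration for the latter class. O-minimality has been applied to nonexpansive Dynamic Programming mappings by Bolte, Gaubert and Vigeral [8], who use it to prove the existence of long run values. We know of no earlier bound on the number of phases for mappings which may expand distances.

## 4. Main Results

Call $f\in F$ *stable for $\mu$* if

(12) $\quad f=R_\mu(p)$ for some $p\prec f$.

Lemma 3 below explains the name.

**Lemma 1:** For each $\mu$, at most countably many functions are stable for $\mu$.

**Proof:** Given (12), choose $p'$ with rational values and $p\le p'\le f$. Then $f=R_\mu(p)\le R_\mu(p')\le f$. Thus $f$ is determined by $p'$. Q.E.D.

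**Lemma 2:** In policy iteration each $g_k$ is stable for $\mu^k$. Specifically, put $p_1=0$ and

(13) $\quad p_{k+1}(x)=g_k(x)$ if $\mu^{k+1}(x)\ne\mu^k(x)$, $\qquad p_{k+1}(x)=p_k(x)$ otherwise.

Then $p_k\prec g_k$ and $g_k=R_{\mu^k}(p_k)$.

**Proof:** This is clear for $k=1$. Assume it for $k$. Write $\mu=\mu^k$ and $\nu=\mu^{k+1}$, and let $\Sigma$ be the set where they differ. Since $g_{k+1}\ge g_k$, strictly on $\Sigma$, we have $p_{k+1}\prec g_{k+1}$.

Let $s=R_\nu(p_{k+1})$. From $p_{k+1}\le g_k$ we get $s\le g_{k+1}$. We claim that $w=\min\{s,g_k\}$ is $\mu$-excessive. If $x\in\Sigma$, then $s(x)\ge g_k(x)$ by (13), and so

$$T_\mu(w)(x)\le T_\mu(g_k)(x)\le g_k(x)=w(x).$$

If $x\notin\Sigma$, then $\mu(x)=\nu(x)$, and so

$$T_\mu(w)(x)\le\min\{T_\nu(s)(x),\,T_\mu(g_k)(x)\}\le w(x).$$

This proves the claim. Since $w\ge p_k$, it follows that $w\ge R_\mu(p_k)=g_k$. Thus $s$ is a $\nu$-excessive majorant of $g_k$, and $s\ge g_{k+1}$. Q.E.D.

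**Proposition 1:** Let $H$ be definable. Then there is an integer $K$ such that every run of policy iteration stops, at $\bar f$, with at most $K$ iterates. For a definable family of monotone mappings $H_\theta$, one $K$ serves for all $\theta$.

**Proof:** A function $f$ is stable for $\mu$ if and only if $T_\mu(f)\le f$ and

$$\exists\,p\prec f\ \ \forall\,g\quad\big[\,g\ge p\ \text{ and }\ T_\mu(g)\le g\ \Rightarrow\ g\ge f\,\big].$$

The set of these functions is definable by (a). It is countable by Lemma 1, and hence finite by (b). In a definable family its cardinality is bounded by (c). There are finitely many $\mu$, and by Lemma 2 the iterates are distinct members of the union of these sets. Q.E.D.

The strict inequality in (10) cannot be relaxed.

**Counterexample 1:** Take $X=\{1,2\}$, $U=\{0,1\}$, $H(x,0,f)=f(x)$ and $H(x,1,f)=[1+f(3-x)]/2$. Alternating the control functions $(1,0)$ and $(0,1)$ produces the infinite sequence $(\frac12,0),(\frac12,\frac34),(\frac78,\frac34),\dots$. Each new control function attains the maximum in $\tilde T(g_k)$. The change is a strict improvement at one state and a tie at the other.

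To turn a run of the algorithm into a policy, we must replace each evaluation (11) by finitely many stages. A phase then starts slightly below the preceding iterate, and an expanding mapping could magnify this error. The next lemma shows that stability prevents this.

**Lemma 3:** Let P1 hold, and let $f=R_\mu(p)$ with $p\prec f$. There are functions $q_\delta$, indexed by $\delta\in(0,1)^X$, which satisfy $p\le q_\delta\prec f$, increase as $\delta$ decreases, and tend to $f$ as $\delta\to0$. For all small $\delta$,

(14) $\quad q_\delta(x)=\min\{T_\mu(q_\delta)(x),\,1/\delta_x\}-\delta_x$ if $f(x)>0$, $\qquad q_\delta(x)=0$ if $f(x)=0$.

For these $\delta$ we have $q_\delta\le T_\mu(q_\delta)$ and $T_\mu^N(q_\delta)\uparrow f$.

**Proof:** Let $q_\delta$ be the least fixed point of the monotone mapping

$$\Phi_\delta(g)(x)=\max\big\{p(x),\ \min\{T_\mu(g)(x),1/\delta_x\}-\delta_x\big\}.$$

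Since $T_\mu(f)\le f$ and $p\prec f$, we have $\Phi_\delta(f)\prec f$. Hence $q_\delta\le f$, and $p\le q_\delta\le\Phi_\delta(f)\prec f$. As $\delta$ decreases, $\Phi_\delta$ increases, and so does $q_\delta$.

Let $\bar q\le f$ be the limit of $q_\delta$ along $\delta=(1/j,\dots,1/j)$. By P1, $\bar q=\max\{p,T_\mu(\bar q)\}$. Thus $\bar q$ is a $\mu$-excessive majorant of $p$, and $\bar q=f$. By monotonicity in $\delta$, we get $q_\delta\to f$ as $\delta\to0$ in any manner.

For small $\delta$ we therefore have $q_\delta(x)>p(x)$ wherever $f(x)>0$. This gives (14), and hence $q_\delta\le T_\mu(q_\delta)$. The last assertion follows from (8), because $p\le q_\delta\le f$. Q.E.D.

**Proposition 2:** Let P1 hold, and suppose that a run of policy iteration stops after producing $\mu^1,\dots,\mu^K$. Then

(15) $\quad \lim_{N\to\infty}\big(T_{\mu^K}^N\,T_{\mu^{K-1}}^N\cdots T_{\mu^1}^N\big)(0)=\tilde f^*,$

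and $K$ phases suffice. In particular, if $H$ is definable and satisfies P1, then some finite number of phases suffices. This number is bounded over any definable family of such mappings.

**Proof:** Put $w_{k,N}=(T_{\mu^k}^N\cdots T_{\mu^1}^N)(0)$. Since $g_k$ is $\mu^k$-excessive and the $g_k$ increase, $w_{k,N}\le g_k$. We show by induction that $w_{k,N}\to g_k$ as $N\to\infty$. For $k=1$ this is (8).

Assume it for $k$, and let $\mu,\nu,\Sigma$ be as in the proof of Lemma 2. Apply Lemma 3 to $g_k=R_\mu(p_k)$. By (10) and P1 we can take $\delta$ so small that $q=q_\delta$ satisfies

$$p_k\le q\prec g_k,\qquad q\le T_\mu(q),\qquad T_\nu(q)(x)>g_k(x)\quad\forall\,x\in\Sigma .$$

Outside $\Sigma$ we have $T_\nu(q)=T_\mu(q)$. Consequently $T_\nu(q)\ge q$ and $T_\nu(q)\ge p_{k+1}$ everywhere. By (8), $T_\nu^N(q)$ increases to a $\nu$-excessive majorant of $p_{k+1}$. By Lemma 2 this limit is at least $g_{k+1}$.

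By (6), $w_{k,N}\ge q$ for large $N$. For such $N$,

$$T_\nu^N(q)\le w_{k+1,N}\le g_{k+1},$$

which completes the induction. Since $g_K=\tilde f^*$ by (9), we obtain (15).

Now use $\mu^K$ for the first $N$ stages, $\mu^{K-1}$ for the next $N$, and so on, ending with $\mu^1$ forever. This policy has at most $K$ phases and value at least $w_{K,N}$. The remaining assertions follow from (6) and Proposition 1. Q.E.D.

Proposition 2 also covers mappings which satisfy P1, have finite $\tilde f^*$, and are given on the box $0\le f\le\tilde f^*$ by functions analytic near that box. Indeed, replacing $f$ by $\min\{f,\tilde f^*\}$ in the argument of $H$ changes no $f_\pi$ and makes $H$ definable.

For piecewise polynomial mappings the bound can be made explicit.

**Proposition 3:** Let $H$ be piecewise polynomial, let P1 hold, and let $\tilde f^*$ be finite. Then every run of policy iteration has at most

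(16) $\quad K=\prod_{x\in X}(1+D_x)$

iterates, and $K$ phases suffice.

**Proof:** Let $g_1,\dots,g_L$ be iterates of one run. By Lemma 2 we may apply Lemma 3 to each of them, obtaining $q^1_\delta,\dots,q^L_\delta$. For small $\delta$ these are distinct, since their limits are distinct. The truncation at $1/\delta_x$ in (14) is inactive for small $\delta$, because $T_{\mu^k}(q^k_\delta)\le g_k\le\tilde f^*$.

Hence each $q^k_\delta$ solves a system

(17) $\quad P_x(q)-q(x)=\delta_x\ \ (x\in S),\qquad q(x)=0\ \ (x\notin S),$

for some $S\subset X$ and some choice of $P_x\in\mathcal P_x$, $x\in S$. The left sides define finitely many polynomial mappings $R^S\to R^S$. By Sard's theorem there are arbitrarily small $\delta$ such that, for each of these mappings, $(\delta_x)_{x\in S}$ is a regular value.

For such $\delta$ all real solutions of (17) are nondegenerate. By Bézout's inequality [12], the number of nondegenerate solutions is at most $\prod_{x\in S}\max\{1,\deg P_x\}$. The sum of these products over all $S$ and all choices of the $P_x$ equals (16). Thus $L\le K$, and Proposition 2 applies. Q.E.D.

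We next show that exponentially many phases may be needed as soon as $\alpha>1$. The construction uses the familiar fact that composing sawtooth functions multiplies their numbers of teeth (see e.g. [14]). To preserve monotonicity, we store each sawtooth as the difference between the values at two states.

**Proposition 4:** Let $m\ge3$ and $r\ge1$ be integers, and let $0<\kappa\le1$. There is a piecewise affine mapping with $2r+1$ states and two controls which satisfies P1, satisfies P2 with $\alpha=1+\kappa$, and has $D_x\le m$ for all $x$, with the following properties. The function $\tilde f^*$ is finite, and at a certain state $0$,

(18) $\quad \tilde f^*(0)=1,\qquad f_\pi(0)\le Km^{-r}$ for every policy with at most $K$ phases.

Consequently every run of policy iteration has at least $m^r$ iterates, however the improvements are chosen.

**Proof:** Put $\ell_i=m^{-i}$ and $s_i(z)=\operatorname{dist}(z,2\ell_i\mathbb Z)$. On $[0,\ell_{i-1}]$ the function $s_i$ has $m$ affine pieces, with slopes $\pm1$. Let $\psi_i:R\to R$ be obtained by prolonging the first and last of these pieces. Since $s_i$ is even and has period $2\ell_{i-1}$,

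(19) $\quad s_i(z)=\psi_i(s_{i-1}(z)),\qquad s_0(z)=z\qquad(0\le z\le1).$

Let $X=\{0,a_1,b_1,\dots,a_r,b_r\}$ and $U=\{1,2\}$. For finite $f$ put

$$H(a_1,u,f)=f(0)+\kappa\psi_1(f(0)),\qquad H(b_1,u,f)=f(0)-\kappa\psi_1(f(0)).$$

For $i\ge2$, with $A=f(a_{i-1})$ and $B=f(b_{i-1})$, put

$$H(a_i,u,f)=\frac{A+B}2+\kappa\psi_i\Big(\frac{A-B}{2\kappa}\Big),\qquad H(b_i,u,f)=\frac{A+B}2-\kappa\psi_i\Big(\frac{A-B}{2\kappa}\Big).$$

The control matters only at state $0$, where

$$H(0,1,f)=\min\{1,f(a_r)\},\qquad H(0,2,f)=\min\{1,f(b_r)+\kappa\ell_r\}.$$

These functions are continuous. Each of their affine pieces has the form $c+\beta f(y)$ with $\beta\in\{0,1-\kappa,1,1+\kappa\}$. They are therefore monotone and satisfy P2 with $\alpha=1+\kappa$. They are nonnegative at $f=0$, and hence for all finite $f\ge0$. Extend them to $F$ by $H(x,u,f)=\sup_M H(x,u,\min\{f,M\})$. Then P1 and P2 hold, and $D_x\le m$.

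For $z\in[0,1]$ define $G_z\in F$ by

$$G_z(0)=z,\qquad G_z(a_i)=z+\kappa s_i(z),\qquad G_z(b_i)=z-\kappa s_i(z).$$

Then $G_0=0$, and $G_z$ is nondecreasing in $z$. By (19), $G_z$ is the unique $f$ with $f(0)=z$ and $H(x,u,f)=f(x)$ for all $x\ne0$. Moreover

(20) $\quad H(0,1,G_z)=\min\{1,\,z+\kappa s_r(z)\},\qquad H(0,2,G_z)=\min\{1,\,z+\kappa[\ell_r-s_r(z)]\}.$

By (9), $\tilde f^*$ is a fixed point of $\tilde T$, so it equals $G_z$ for some $z\le1$. By (20), $z\ge\min\{1,z+\kappa\ell_r/2\}$. Hence $z=1$.

Also by (20), the function $G_{j\ell_r}$ is $\mu$-excessive if $j$ is even and $\mu(0)=1$, or if $j$ is odd and $\mu(0)=2$. Thus for any $\mu$ and any $j<m^r$, one of $G_{j\ell_r}$ and $G_{(j+1)\ell_r}$ is $\mu$-excessive. It follows that

$$f\le G_{j\ell_r}\ \Rightarrow\ T_\mu^N(f)\le G_{(j+1)\ell_r}\qquad\forall\,N.$$

Applying this once for each phase, beginning with the last, gives (18) for $K\le m^r$. For larger $K$, (18) is trivial. The final assertion follows from Proposition 2. Q.E.D.

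We now drop definability and give an exact criterion.

**Proposition 5:** Under P1 the following are equivalent.

(i) Some finite number of phases suffices.

(ii) The function $\tilde f^*$ is stable for some $\mu$.

(iii) There are control functions $\mu,\nu_1,\dots,\nu_j$ such that $(T_\mu^N T_{\nu_1}\cdots T_{\nu_j})(0)\to\tilde f^*$ as $N\to\infty$.

**Proof:** Assume (ii). Lemma 3 gives $q\prec\tilde f^*$ with $T_\mu^N(q)\uparrow\tilde f^*$. By (6) and (9), $\tilde T^j(0)\ge q$ for some $j$. Since $U$ is finite, $\tilde T^j(0)=(T_{\nu_1}\cdots T_{\nu_j})(0)$ for suitable $\nu_1,\dots,\nu_j$. This proves (iii). If (iii) holds, then $j+1$ phases suffice, which is (i).

Now assume that $K$ phases suffice. There are finitely many lists of $K$ control functions. Hence there is one list $\mu^1,\dots,\mu^K$ such that $\tilde f^*$ is approached by policies which use $\mu^K$ first, then $\mu^{K-1}$, and so on. Put $w_0=0$ and $w_j=R_{\mu^j}(w_{j-1})$. All these policies satisfy $f_\pi\le w_K$, and $w_K\le\tilde f^*$ by (9). Therefore $w_K=\tilde f^*$.

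Let $j(x)$ be the first $j$ with $w_j(x)=\tilde f^*(x)$. If $j(x)\ge1$, put

$$\mu(x)=\mu^{j(x)}(x),\qquad p(x)=w_{j(x)-1}(x).$$

If $j(x)=0$, put $p(x)=0$ and choose $\mu(x)$ arbitrarily. Then $p\prec\tilde f^*$, and $s=R_\mu(p)$ satisfies $s\le\tilde f^*$.

We show by induction that $s\ge w_j$. Suppose that $s\ge w_{j-1}$, and let $w=\min\{s,w_j\}$.

- If $j(x)=j$, then $\mu(x)=\mu^j(x)$. Hence $T_{\mu^j}(w)(x)\le\min\{T_\mu(s)(x),T_{\mu^j}(w_j)(x)\}\le w(x)$.
- If $j(x)<j$, then $w_j(x)=w_{j-1}(x)\le s(x)$. If $j(x)>j$, then $w_j(x)\le p(x)\le s(x)$. In both cases $w(x)=w_j(x)\ge T_{\mu^j}(w)(x)$.

So $w$ is a $\mu^j$-excessive majorant of $w_{j-1}$, and $s\ge w\ge w_j$. Taking $j=K$ gives $s=\tilde f^*$, which is (ii). Q.E.D.

Smoothness cannot replace definability in Proposition 2, and the finiteness of $U$ cannot be replaced by compactness.

**Counterexample 2:** Take $X=\{0\}$ and $U=\{1,2\}$, and write $t=f(0)$. For $t\ge1$ let $H(0,u,f)=t$. For $t<1$ let $y=1/(1-t)$ and

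$$H(0,1,f)=t+\kappa e^{-y}\sin^2y,\qquad H(0,2,f)=t+\kappa e^{-y}\cos^2y .$$

These functions are infinitely differentiable in $t$. For small $\kappa>0$ they are increasing and satisfy P1 and P2, with $\alpha$ as near to 1 as we please. Their least common fixed point is $1$, so $\tilde f^*(0)=1$. Each of them has fixed points accumulating at $1$ from below, so $1$ is stable for neither control. By Proposition 5, no finite number of phases suffices.

**Counterexample 3:** Take $X=\{0\}$, $U=[0,1]$ and

$$H(0,u,f)=\max\big\{0,\ \min\{u,\ 2f(0)+1-2u\}\big\}.$$

If $f(0)=z\le1$, the control $u=(2z+1)/3$ yields the value $(2z+1)/3$. Hence $\tilde f^*(0)=1$. On the other hand, the constant $(1+z)/2$ is excessive for every $u\le(1+z)/2$, and $z$ is excessive for every larger $u$. A phase therefore at most halves the distance to $1$, and a policy with $K$ phases has value at most $1-2^{-K}$.

The finiteness of $X$ is also needed. On the disjoint union of the problems of Proposition 4, with $m=3$ and $r=1,2,\dots$, no policy with finitely many phases is within $1/2$ of the optimum at all states.

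The next proposition shows that the behavior in Counterexample 2 is exceptional. Its proof uses the almost everywhere differentiability of a monotone value function, in the manner of Struwe's monotonicity method [15].

**Proposition 6:** Let P1 hold. For $c>0$ let $v_c$ be the optimal value function of the mapping $H+c$, and let $I$ be the set of $c$ for which $v_c$ is finite. Then for almost every $c\in I$ some finite number of phases suffices for $H+c$.

**Proof:** The function $v_c$ is nondecreasing in $c$, so $I$ is an interval. Put

$$E_\mu=\{c\in I\mid T_\mu(v_c)+c=v_c\}.$$

These sets are measurable, since both sides of the equation are monotone in $c$. By (9) they cover $I$. By Lebesgue's differentiation and density theorems, almost every $c\in I$ is a point of differentiability of $v_c$ and a density point of some $E_\mu$ containing it. Fix such $c$ and $\mu$.

By density there are $c_k\in E_\mu$ with $c_k=c-1/k+o(1/k)$. By differentiability, $v_{c_{k+1}}-v_{c_k}=o(1/k)$. Hence there is $k_0$ such that for $k\ge k_0$ we have $c_k<c$ and

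(21) $\quad T_\mu(v_{c_k})+c=v_{c_k}+(c-c_k)\ge v_{c_{k+1}}.$

Let $p=v_{c_{k_0}}$. Then $v_c\ge T_\mu(p)+c=p+(c-c_{k_0})$, so $p\prec v_c$. By (21), every $g\ge p$ with $T_\mu(g)+c\le g$ dominates $v_{c_k}$ for all $k\ge k_0$, and hence dominates $v_c$. Since $c\in E_\mu$, the function $v_c$ is itself such a $g$. Thus $v_c$ is stable for $\mu$ with respect to $H+c$, and Proposition 5 applies. Q.E.D.

For subhomogeneous mappings one switch is enough, and the control set may be infinite.

**Proposition 7:** Let $U$ be arbitrary, and let P1 and (5) hold. Then two phases suffice.

**Proof:** Let $p\prec\tilde f^*$. For $\delta\in(0,1)$ put $\Psi_\delta(g)=(1-\delta)\min\{\tilde T(g),1/\delta\}$. By P1, $\tilde T$ commutes with increasing limits. Induction on $k$ then gives $\Psi_\delta^k(0)\uparrow\tilde T^k(0)$ as $\delta\downarrow0$. Since $\tilde f^*\le\lim_k\tilde T^k(0)$, we can fix $\delta$ and $k$ with $\Psi^k_\delta(0)\ge p$. Write $q_j=\Psi_\delta^j(0)$ and $q=q_k$. The functions $q_j$ are finite and increase with $j$.

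Wherever $q(x)>0$ we have

$$\tilde T(q)(x)\ge q_{k+1}(x)/(1-\delta)>(1+\delta)q(x).$$

Hence there is $\nu$ with $T_\nu(q)\ge(1+\delta)q$.

For each $x$ with $q(x)>0$, take the first $j$ with $q_j(x)>0$, and choose $\mu(x)$ so that $H[x,\mu(x),q_{j-1}]>0$. Define $\mu$ arbitrarily elsewhere. Let $f_\mu=\lim_N T_\mu^N(0)$, which is a fixed point of $T_\mu$ by P1.

Suppose that $f_\mu$ is positive wherever $q_{j-1}$ is. Then $f_\mu\ge\lambda q_{j-1}$ for some $\lambda\in(0,1]$, and (5) shows that $f_\mu$ is positive wherever $q_j$ is. By induction on $j\le k$, we obtain $f_\mu\ge\lambda q$ for some $\lambda\in(0,1]$. Using (5) again,

$$T_\nu^N(f_\mu)\ge\min\{1,(1+\delta)^N\lambda\}\,q .$$

For large $N$ the right side equals $q\ge p$. By P1, the left side is the value of the policy which uses $\nu$ for $N$ stages and $\mu$ thereafter. Q.E.D.

One phase need not suffice under (5). For the max-min mapping

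$$H(0,1,f)=1/2,\qquad H(0,2,f)=\min\{2f(0),\,[1+f(0)]/2\},$$

the stationary policies have values $1/2$ and $0$, whereas $\tilde f^*(0)=1$.

Two questions are left open. For piecewise affine mappings, Propositions 3 and 4 place the worst case number of phases between $m^{(n-1)/2}$ and $(m+1)^n$, and we do not know the correct constant in the exponent. Also, although Proposition 1 needs no continuity, the passage from policy iteration to policies uses P1. Without P1 the least fixed point $\bar f$ may exceed $\tilde f^*$, and our results give no bound on the number of phases.
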